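# How Strong Must Shortcut Connections Be? A Law for the Training Time of Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortcut connections make very deep networks trainable, but only when they carry enough weight. We determine how much is enough. We study normalized leaky ReLU ResNets in which block $l$ gives squared weight $\beta_l$ to its branch and $1-\beta_l$ to its shortcut. The training time of gradient descent on the population loss is governed by one number, $Q=\prod_l(1-\nu\beta_l)^{-1}$, where $\nu$ measures the nonlinearity of the activation. For every centered target and every width above a constant, exact gradient descent on all layers makes no progress for $Q^{\Omega(1)}$ iterations. With a warmup schedule the plateau lasts $Q^{1-o(1)}$ iterations, and wide networks approach the Bayes risk after $O(Q)$ iterations. No bound depends on the number of blocks $L$ except through $Q$. Hence the training time is polynomial in $L$ exactly when $\sum_l\beta_l=O(\log L)$, and bounded exactly when $\sum_l\beta_l=O(1)$. Even the weights induced by identity shortcuts cause a polynomial slowdown, whose exponent under warmup tends to $\frac{\pi-2}{2\pi-2}$ in the ReLU limit.

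## 1 Introduction

Depth is a main source of the power of neural networks, and the Residual Network (ResNet, He et al., 2016a) made great depth usable. Each block of a ResNet adds a trainable branch to a shortcut that copies the block's input. The balance between the two matters. He et al. (2016b) found that halving the shortcuts badly harms the training of a 110-layer network, while shrinking the branches allows thousands of layers (Zhang et al., 2019; De and Smith, 2020).

One body of work explains these facts through experiments and calculations at initialization. Veit et al. (2016) unravel a ResNet into paths and observe that the short ones supply most of the gradient. Balduzzi et al. (2017) argue that gradient correlations decay exponentially with depth in plain networks and polynomially in normalized ResNets. Infinite-width analyses support this picture (Yang and Schoenholz, 2017; Huang et al., 2020; Hayou et al., 2021). They do not say what happens when a network of fixed width is made deep and all its layers are trained.

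A second body of work follows the training itself. Lower bounds exponential in depth are known for narrow linear networks (Shamir, 2019; Hu et al., 2020). For nonlinear networks, Liu et al. (2019) prove that a shortcut, together with step size warmup, steers Gradient Descent (GD) away from a spurious local optimum. Their network has two layers, their teacher must be close to the shortcut, and they leave the deep case open.

We study a deep nonlinear ResNet with no teacher network. As in Liu et al. (2019), we normalize after adding the shortcut and run exact GD on the population loss. Block $l$ gives squared weight $\beta_l$ to its branch and $1-\beta_l$ to its shortcut. Our question is:

> *How does the training time depend on the strength of the shortcuts?*

Draw a random path that takes branch $l$ with probability $\beta_l$ and otherwise takes the shortcut. Let $\nu$ be the fraction of the activation's variance that is nonlinear, and define

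$$D=\mathbb E[\text{number of branches taken}]=\sum_{l=1}^L\beta_l,\qquad \frac1Q=\mathbb E\big[(1-\nu)^{\text{number of branches taken}}\big]=\prod_{l=1}^L(1-\nu\beta_l).$$

We prove that the training time is $Q^{\Theta(1)}=e^{\Theta(D)}$, and that under warmup it is $Q^{1+o(1)}$. Four common designs give the following values.

| Design | $\beta_l$ | $Q$ | ReLU limit |
|---|---|---|---|
| Branches scaled by $1/\sqrt L$ | $\Theta(1/L)$ | $\Theta(1)$ | $\Theta(1)$ |
| Identity shortcuts | $1/(l+1)$ | $\Theta(L^{\nu})$ | $\approx L^{0.267}$ |
| Equal weights | $1/2$ | $(1-\nu/2)^{-L}$ | $\approx1.15^L$ |
| No shortcuts | $1$ | $(1-\nu)^{-L}$ | $\approx1.36^L$ |

The second row describes unit-size branches added to an unscaled stream, with the squared norm of the stream replaced by its mean (De and Smith, 2020).

The main contribution is the lower bound. It holds at every width above a constant, uses no injected noise, and loses no factor of $L$. The last point is essential for ResNets, since in the second row $Q$ is much smaller than $L$. We first represent the finite-width network exactly by a Markov chain on the degrees of spherical harmonics. This gives the sharp size of the label signal and controls its derivatives in all weights. We then show that the GD iterates keep a bounded density with respect to the initialization, so these estimates remain valid during training. The matching upper bound is a kernel argument of a familiar kind.

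**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\mathsf N(v)=v/\|v\|$, with $\mathsf N(0)$ any unit vector, and $\Pi=I-\mathbb 1\mathbb 1^\top/n$. Absolute positive constants $c,C$ may change from line to line. The standard Gaussian measure is $\gamma$. For vector-valued $F\in L^2(\gamma)$, $F_k$ is its Hermite component of degree $k$, and $\|F\|_H^2=\sum_k(1+k)^2\,\mathbb E\|F_k\|^2$.

## 2 Model and Algorithm

**Model.** The input $x\in\mathbb S^{d-1}$ is padded with zeros to the width $n\ge d$. Let $\sigma(z)=\max(z,\alpha z)$ with $\alpha\in(0,1/2]$, and let $\beta_l\in(0,1]$. Starting from $h_0=x$, block $l$ computes

$$b_l=\mathsf N\big(\Pi\,\sigma(W_lh_{l-1})\big),\qquad h_l=\mathsf N\Big(\sqrt{1-\beta_l}\,h_{l-1}+\sqrt{\beta_l/n}\,V_lb_l\Big).\tag{1}$$

The map $\mathsf N\circ\Pi$ is layer normalization. The hidden weights $\theta=(W_l,V_l)_{l\le L}$ are $n\times n$ matrices, initialized with independent standard Gaussian entries. The nonlinearity of $\sigma$ is

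$$\nu=\frac{(1-\alpha)^2(1-2/\pi)}{(1+\alpha)^2+(1-\alpha)^2(1-2/\pi)}\in\Big[\frac1{26},\frac{\pi-2}{2\pi-2}\Big].$$

In particular, $D/26\le\log Q\le D/3$.

We consider two output layers.

- The *linear head* is $f=a^\top h_L$, initialized at $a_0=0$ as in Zhang et al. (2019).
- The *normalized head* is $f=a\,u^\top h_L/\sqrt{\mathbb E_x(u^\top h_L)^2}$. Here $u$ is initialized as a standard Gaussian vector and counted as part of $\theta$, and the scalar $a_0\in[-1,1]$ is arbitrary.

The loss is $\mathcal L=\frac12\mathbb E(f(x)-y)^2$.

**Assumption 1.** The label satisfies $\mathbb Ey=0$ and $\mathbb Ey^2=1$. For independent examples $(x,y)$ and $(x',y')$,

$$K:=\mathbb E\big[(1+|yy'|)(1-\langle x,x'\rangle^2)^{-8}\big]<\infty.$$

This asks that two inputs are rarely almost collinear. For uniform $x$ and $d\ge18$, it holds with $K\le11$ for every standardized label. The zero predictor has loss $1/2$, and the Bayes risk is $\mathcal L^*=\frac12\mathbb E(y-\mathbb E[y|x])^2$.

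For the linear head,

$$\mathcal L=\tfrac12-a^\top m(\theta)+\tfrac12a^\top\Sigma(\theta)a,\qquad m=\mathbb E_{x,y}[yh_L],\quad\Sigma=\mathbb E_x[h_Lh_L^\top].\tag{2}$$

**GD with layerwise step sizes.** We compute

$$\theta_{t+1}=\theta_t-\eta_w\Lambda_t\nabla_\theta\mathcal L(\theta_t,a_t),\qquad a_{t+1}=a_t-\eta_{a,t}\nabla_a\mathcal L(\theta_t,a_t),\tag{3}$$

and write $\mathcal L_t=\mathcal L(\theta_t,a_t)$. Each $\Lambda_t$ is a deterministic diagonal matrix with entries in $[0,1]$, so every weight may have its own schedule. We take deterministic $\eta_{a,t}\in[0,2]$, which is stable for all $\theta$ because $\operatorname{tr}\Sigma=1$. Gradients are weak derivatives, which exist by Theorem 7. Our results hold however they are defined on a null set.

## 3 Convergence Analysis

**Theorem 1 (Main Results).** *Let Assumption 1 hold and $n\ge C\log(1/\alpha)$.*

***(a) Arbitrary schedules.*** *Let $Q\ge(2K)^C$, $T=\lfloor Q^c\rfloor$ and $\eta_w\le T$. For either head, with probability at least $1-1/T$,*

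$$\mathcal L_t\ge\tfrac12-\tfrac1T\qquad\text{for all }t\le T.$$

***(b) Warmup.*** *Use the linear head with $\eta_{a,t}=1$ and $\eta_w\le Q^{-40}$. Given $\epsilon,\delta\in(0,1)$, there are $Q_0$ and $C_*$, depending only on $\epsilon$, $\delta$ and the law of $(x,y)$, such that for $Q\ge Q_0$ each statement below holds with probability at least $1-\epsilon$.*

*Stage I: Stay on the plateau. If $n\ge C(\delta)\log(1/\alpha)$, then $\mathcal L_t\ge\frac12-\epsilon$ for all $t\le Q^{1-\delta}$.*

*Stage II: Converge to the Bayes risk. If $n\ge Q^C$, then $\mathcal L_t\le\mathcal L^*+\epsilon$ at $t=\lceil C_*Q\rceil$.*

The width condition allows the slope $\alpha$ to be exponentially small in $n$.

Fix a data distribution and $\epsilon<\frac12-\mathcal L^*$. Define the *training time* of a design $(\beta_l)$ as the least $T$ for which some width, head and schedule with $\eta_w\le T$ reach loss $\mathcal L^*+\epsilon$ within $T$ iterations, with probability at least $1-\epsilon$. Part (a) and Stage II immediately give the following characterization.

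**Corollary 2.** *Once $Q$ exceeds a constant depending on the data and $\epsilon$, the training time lies between $Q^c$ and $\lceil C_*Q\rceil$. Among such designs, it is polynomial in $L$ if and only if $D=O(\log L)$, and bounded if and only if $D=O(1)$.*

### 3.1 The Label Signal at Initialization

By (2), the labels affect training only through $m$. We first bound its size.

**Theorem 3.** *For $\delta\in(0,1)$ and $n\ge C(\delta)\log(1/\alpha)$, we have $\mathbb E\|m(\theta_0)\|^2\le C(\delta)KQ^{-1+\delta}$.*

There is no additive error in $1/n$, so the bound remains useful when $Q\gg n$.

*Proof Sketch.* For two inputs, let $\rho_l=\langle h_l(x),h_l(x')\rangle$ and $r_l=\langle b_l(x),b_l(x')\rangle$. By rotation invariance, $(\rho_l)$ is a Markov chain. We control it with

$$\Psi(\rho)=\rho^4/(1-|\rho|)^8.$$

**Lemma 4.** *For $\delta>0$, $n\ge C(\delta)\log(1/\alpha)$ and $|\rho|<1$, conditionally on $\rho_{l-1}=\rho$,*

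$$\mathbb E\Psi(\rho_l)\le(1-\nu\beta_l)^4\Psi(\rho)+\delta\beta_l(1+\Psi(\rho)),\qquad\mathbb E\Psi(r_l)\le C(1+\Psi(\rho)).$$

The error is proportional to $\beta_l$, so it does not accumulate over many weak blocks. Still, $\rho_l$ keeps fluctuating at finite width, and the decay of $m$ must come from cancellation. To capture it, let $G_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S^{n-1}$ with $G_j(1)=1$, and let $\lambda_j=j(j+n-2)/(n-1)$. Let $Y_j$ be the vector of spherical harmonics satisfying $\langle Y_j(h),Y_j(h')\rangle=G_j(\langle h,h'\rangle)$.

**Lemma 5.** *For $p\in\{2,8\}$, $n\ge C$ and $j\ge1$,*

$$|G_j(\rho)|\le C\,(|\rho|+n^{-1/2})\,\lambda_j^{-p}(1-|\rho|)^{-p}.$$

**Lemma 6 (Degree chain).** *There is a Markov chain $J_L,J_{L-1},\dots,J_0$ on the nonnegative integers, with $0$ absorbing, whose step from $J_l$ to $J_{l-1}$ also produces an integer $\Delta_l\ge0$. Its law $\mathbf P$ and expectation $\mathbf E$ satisfy the following.*

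1. *For $l'<l$, $\mathbb E[G_j(\rho_l)\mid\rho_{l'}=\rho]=\mathbf E[G_{J_{l'}}(\rho)\mid J_l=j]$.*
2. *Let $\omega\in\{1,y\}$ and $w(i)=\mathbb E[\omega\omega'G_i(\rho_0)]\in[0,1]$. The Hermite component of $\theta\mapsto\mathbb E_{x,y}[\omega Y_j(h_l)]$ with degree $k_i$ in block $i$, for each $i\le l$, has squared norm $\mathbf E[w(J_0);\ \Delta_i=k_i\text{ for all }i\le l\mid J_l=j]$.*
3. *$\mathbf P(\Delta_l\ge1\mid J_l=j)\le8\beta_l\lambda_j$.*

Thus $\mathbb E\|m\|^2=\mathbf E[w(J_0)\mid J_L=1]$. Degree $0$ contributes nothing because $\mathbb Ey=0$, and high degrees contribute little by Lemma 5. Lemma 4 shows that the chain leaves the low positive degrees at the required rate. Appendices B.1–B.4 give the proofs. ∎

### 3.2 Stage I: Stay on the Plateau

The same chain controls the first two derivatives of $m$ and $\Sigma$ in all hidden weights.

**Theorem 7.** *If $D\ge1$ and $n\ge C\log(1/\alpha)$, then $\|\Sigma\|_H^2\le CKD^4$ and $\|m\|_H^2\le CKD^4Q^{-1/4}$.*

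These are bounds on average over $\theta$. A tiny step could in principle move the weights to an exceptional point where the gradient is huge. The next lemma rules this out, with constants independent of the dimensions.

**Lemma 8.** *Let $P:\mathbb R^N\to\mathbb R^M$ satisfy $\|P\|_H\le1$, and let $\mathcal D$ be a Borel set with $\gamma(P\notin\mathcal D)\le p\le1$. Let $\theta_0\sim\gamma$ and*

$$\theta_{t+1}=\theta_t+\Lambda_t\nabla P(\theta_t)^\top c_t\big(P(\theta_0),\dots,P(\theta_t)\big),\qquad t<T.$$

*Suppose each $c_t$ is bounded by $\zeta$ and $\zeta$-Lipschitz on $\mathcal D^{t+1}$, where $\zeta\le cp/T^2$. Then with probability at least $1-CTp$, for all $t\le T$,*

$$P(\theta_t)\in\mathcal D\qquad\text{and}\qquad\|P(\theta_t)-P(\theta_0)\|\le CT\zeta/p.$$

GD has this form when $P$ is a rescaling of $(m,\Sigma)$, since the head is a function of their past values. In part (a) of Theorem 1, $\zeta$ is small because $m$ is small. In part (b), it is small because of the warmup. Appendices B.5 and B.6 prove Theorem 7 and Lemma 8.

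### 3.3 Stage II: Converge to the Bayes Risk

Under warmup, Lemma 8 reduces the analysis to training the head. The shortcuts preserve a fraction of order $1/Q$ of each polynomial feature of fixed degree, which is enough for convergence.

**Theorem 9.** *Use the linear head with $\eta_{a,t}=1$ and $\eta_w=0$. For every $\epsilon>0$ there are $Q_0$ and $C_*$, depending only on $\epsilon$ and the data, such that the following holds. If $Q\ge Q_0$ and $n\ge Q^C$, then $\mathcal L_{\lceil C_*Q\rceil}\le\mathcal L^*+\epsilon$ with probability at least $1-\epsilon$.*

Appendix B.7 proves this theorem, and Appendix B.8 completes the proof of Theorem 1.

## 4 Discussions

**Short Paths.** Veit et al. (2016) observed that ResNets learn through their short paths. In our model short paths are necessary: a design that trains in polynomial time must have logarithmic mean path length, whatever its width.

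**Step Size Warmup.** In the two-layer model of Liu et al. (2019), warmup gives the head time to align with features that the shortcut has made informative. Theorem 1(b) determines how long this takes in a deep network. Theorem 1(a) shows that a more aggressive schedule saves at most a fixed power of this time.

**Related Work.** The closest decorrelation results are those of Das et al. (2019), for sign activations, and Agarwal et al. (2021), for wide networks with normalized activations. Both concern networks without shortcuts, and deduce that random networks are hard to learn as targets. At infinite width, $1/Q$ is the slope at zero of the network's correlation map (Daniely et al., 2016; Martens et al., 2021), and our degree chain is the finite-width counterpart of the branching process of Liang and Tran-Bach (2022).

Abbe and Sandon (2020) and Abbe et al. (2022) turn weak correlations into lower bounds for *noisy* GD. Lemma 8 removes the need for noise by adapting ideas from the theory of Sobolev flows (Crippa and De Lellis, 2008; Ambrosio and Figalli, 2009) and the change of variables of Ramer (1974).

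**Normalization.** The centering in (1) is essential to our proof. Batch normalization has a similar decorrelating effect (Yang et al., 2019), but our theorem does not cover it. There is no conflict with Allen-Zhu et al. (2019), who fit a finite training set with wide, uncentered ReLU networks in time polynomial in depth.

**Limitations.** The exponent in part (a) is small; our proof gives $c=1/300$. The sharp exponent is proved only under warmup, where the hidden weights barely move, and Stage II needs width polynomial in $Q$. Minibatch gradients, the slope $\alpha=0$, and a random head without output normalization remain open.

---

# Supplementary Material

## A Preliminaries

**The correlation map.** If $z,z'$ are standard Gaussians with correlation $\rho$, the correlation of $\sigma(z)$ and $\sigma(z')$ is

$$\kappa(\rho)=(1-\nu)\rho+\nu\,\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho-1}{\pi/2-1}.$$

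The fraction is a power series in $\rho^2$ with no constant term. Its coefficients are nonnegative and sum to one, and the first exceeds $1/2$. With $t=|\rho|$, we obtain

$$|\kappa(\rho)|\le t(1-\nu(1-t)),\quad 1-\kappa(\rho)\ge(1-\nu)(1-\rho),\quad1+\kappa(\rho)\ge\nu,\quad|\kappa'|\le\tfrac32.\tag{4}$$

The function $\Psi$ is even, convex and $C^2$. It satisfies $1+\Psi\asymp(1-t)^{-8}$ and $|\Psi^{(i)}|\le C(1-t)^{-8-i}$ for $i\le2$.

**Gegenbauer polynomials.** Let $U$ be one coordinate of a uniform point of $\mathbb S^{n-2}$. The formulas of Laplace and Gegenbauer (Andrews et al., 1999), and the bound $|G_j'|\le G_j'(1)=\lambda_j$, give

$$G_j(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,U\big)^j,\quad G_j(\rho)^2=\mathbb E\,G_j\big(\rho^2+(1-\rho^2)U\big),\quad G_j(\rho)\ge1-\lambda_j(1-\rho).\tag{5}$$

By Schoenberg (1942), a continuous positive semidefinite kernel on the sphere that depends only on the inner product equals $\sum_jp_jG_j$, with $p_j\ge0$ summable.

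**Hermite expansions.** We have $\mathbb E\|\nabla F\|^2=\sum_k k\,\mathbb E\|F_k\|^2$ and $\mathbb E\|\nabla^2F\|^2=\sum_k k(k-1)\mathbb E\|F_k\|^2$. Let $W$ be a standard Gaussian matrix, let $h,h'$ be unit vectors, and let $f,f'$ take values in a Hilbert space. The degree-$k$ component of $W\mapsto f(Wh)$ is $f_k(Wh)$, and

$$\mathbb E\langle f_k(Wh),f'_k(Wh')\rangle=\langle h,h'\rangle^k\,\mathbb E\langle f_k,f'_k\rangle.\tag{6}$$

**Lipschitz approximation** (Ambrosio et al., 2018, Theorem 4.1). For $f\in W^{1,2}(\mathbb R^N,\gamma)$ there is $g\ge0$ with $\mathbb Eg^2\le C\,\mathbb E(f^2+\|\nabla f\|^2)$ such that, for all $\theta,\theta'$ outside a null set,

$$|f(\theta)-f(\theta')|\le\|\theta-\theta'\|\,(g(\theta)+g(\theta')).\tag{7}$$

The constant does not depend on $N$. Applying this to each coordinate extends it to vector-valued $f$.

**Perturbing an angle.** Given vectors $v,v'$ and $\bar\rho\in(-1,1)$, put $Z_\pm=(v\pm v')/\sqrt{2(1\pm\bar\rho)}$. Write the Gram matrix of $(Z_+,Z_-)$ as $I+X$, and let $\Omega=\det(I+X)$. Then $A=\langle v,v'\rangle$ is affine in $X$ with bounded coefficients, and $B=\|v\|\|v'\|$ satisfies

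$$B^2=A^2+(1-\bar\rho^2)\Omega,\qquad|B-1|\le\|X\|.$$

The cosine $\rho'=A/B$ equals $\bar\rho$ at $X=0$, and

$$1-\rho'^2=(1-\bar\rho^2)\,\Omega/B^2,\qquad d\rho'=(1-\bar\rho^2)\big(\Omega\,dA-\tfrac12A\,d\Omega\big)/B^3.\tag{8}$$

On $\|X\|\le1/2$, we therefore have $1-\rho'^2\ge(1-\bar\rho^2)/9$, and the first two derivatives of $\rho'$ in $X$ are at most $C(1-\bar\rho^2)$. The first two derivatives of $\Psi(\rho')$ are then at most $C(1-|\bar\rho|)^{-8}$.

## B Proof of Theoretical Results

### B.1 Proof of Lemma 4

Drop the index $l$. Let $h,h'$ be the inputs of the block, $t=|\rho|$, and $\rho'$ the output correlation. Let $\varepsilon>0$ be small.

**The branch.** Put $z=Wh$ and $z'=Wh'$. Apply (8) to $\Pi\sigma(z)$ and $\Pi\sigma(z')$, both divided by $\sqrt{n\operatorname{Var}\sigma(z_1)}$, with reference value $\kappa(\rho)$. Then $I+X$ is the sample covariance of $n$ independent pairs with identity covariance. These pairs have bounded subgaussian norm, by (4) and $|\sigma(z_i)-\sigma(z_i')|\le|z_i-z_i'|$. Hence $\mathbb E\|X\|^2\le C/n$, and the event $\mathcal B=\{\|X\|>\varepsilon\}$ has probability at most $Ce^{-c\varepsilon^2n}$. Outside $\mathcal B$ we have $|r-\kappa|\le C\varepsilon(1-|\kappa|)$, so (4) gives

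$$|r|\le t(1-\nu(1-t))+C\varepsilon(1-t).\tag{9}$$

On $\mathcal B$ we use a crude bound. Let $R$ be the distance from $\xi=\sigma(z')$ to the plane spanned by $\mathbb 1$ and $\sigma(z)$, so that $1-r^2=R^2/\|\Pi\xi\|^2$. Given $z$, the coordinates of $\xi$ are independent, with densities at most $M=(\alpha\sqrt{1-\rho^2})^{-1}$.

Choose a maximal $2\times2$ minor of a basis of the plane, and relabel its rows as $1,2$. By Cramer's rule, the plane is given by equations $v_i=s_iv_1+s_i'v_2$ with $|s_i|,|s_i'|\le1$. If $R\le\eta$, then $|\xi_i-s_i\xi_1-s_i'\xi_2|\le2\eta$ for all $i\ge3$. Conditioning on $\xi_1,\xi_2$ and using 65 of these coordinates gives $\mathbb P(R\le\eta)\le(4M\eta)^{65}$. Thus $\mathbb ER^{-64}\le CM^{64}$.

Since $\mathbb E\|\xi\|^{64}\le Cn^{32}$, two applications of Cauchy–Schwarz give

$$\mathbb E[\Psi(\rho)+\Psi(r);\mathcal B]\le C(n/\alpha^2)^8e^{-c\varepsilon^2n}(1+\Psi(\rho))\le\varepsilon(1+\Psi(\rho))\tag{10}$$

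when $n\ge C(\varepsilon)\log(1/\alpha)$. Together with (9), this proves the second claim of the lemma.

**The averaged correlation.** Let $\bar\rho=(1-\beta)\rho+\beta r$, $\mu=\nu\beta\le1/2$ and $t_1=t(1-\mu(1-t))$. Since $1-t_1=(1-t)(1+\mu t)$,

$$\Psi(t_1)=\Big(\frac{1-\mu+\mu t}{(1+\mu t)^2}\Big)^4\Psi(t)\le(1-\mu)^4\Psi(t).$$

Outside $\mathcal B$, (9) gives $|\bar\rho|\le t_1+C\varepsilon\beta(1-t)$, and we use the bound on $\Psi'$. On $\mathcal B$ we use convexity and $(1-\mu)^4\ge1-2\beta$. In both cases,

$$\Psi(\bar\rho)\le\Theta:=(1-\mu)^4\Psi(\rho)+C\varepsilon\beta(1+\Psi(\rho))+\beta(\Psi(\rho)+\Psi(r))1_{\mathcal B}.\tag{11}$$

**Adding the shortcut.** Condition on $W$. Apply (8), with reference value $\bar\rho$, to $v=\sqrt{1-\beta}\,h+\sqrt{\beta/n}\,Vb$ and its counterpart $v'$. Since $h+h'\perp h-h'$ and $b+b'\perp b-b'$,

$$Z_\pm=\sqrt{1-\chi_\pm}\,e_\pm+\sqrt{\chi_\pm/n}\,g_\pm,\qquad\chi_\pm=\frac{\beta(1\pm r)}{1\pm\bar\rho}\in(0,1].$$

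Here $e_\pm$ are orthonormal and $g_\pm$ are independent standard Gaussian vectors. With $\chi=\max\chi_\pm$, we have $\mathbb EX=0$ and $\mathbb E\|X\|^{2q}\le C(q)(\chi/n)^q$.

We also have $\mathbb E\Omega^{-32}\le C\chi^{-32}$. To see this, suppose $\chi=\chi_+$, the other case being identical, and write $\Omega=\|Z_-\|^2\operatorname{dist}(Z_+,\mathbb RZ_-)^2$. Given $Z_-$, the second factor stochastically dominates $\chi/n$ times a chi-square variable with $n-1$ degrees of freedom. The first factor has bounded negative moments of order 32, because for $s\ge0$,

$$\mathbb Ee^{-s\|Z_-\|^2}=\Big(1+\frac{2s\chi_-}n\Big)^{-n/2}\exp\Big(-\frac{s(1-\chi_-)}{1+2s\chi_-/n}\Big)\le\Big(1+\frac{2s}n\Big)^{-n/2}.$$

Put $\bar t=|\bar\rho|$. By (8), $\Psi(\rho')\le C(1-\bar t)^{-8}(1+\|X\|)^{16}\Omega^{-8}$. Also $\mathbb P(\|X\|>1/2)\le C(\chi/n)^{18}$. By Hölder's inequality, this event contributes at most $C(\chi/n)(1-\bar t)^{-8}$ to $\mathbb E\Psi(\rho')$. On its complement we expand to second order. The truncated linear term obeys the same bound because $\mathbb EX=0$. Therefore

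$$\mathbb E[\Psi(\rho')\mid W]\le\Psi(\bar\rho)+C(\chi/n)(1-\bar t)^{-8}.\tag{12}$$

It remains to bound $\chi$. By symmetry of its formula, assume $\bar\rho\ge0$. Then $\chi_+\le2\beta$, and

$$\chi_-=1-\frac{(1-\beta)(1-\rho)}{1-\bar t}\le\beta+\Big(1-\frac{1-t}{1-\bar t}\Big)_+.$$

If $\bar t<t$, the last term times $(1-\bar t)^{-8}$ is at most

$$(1-t)^{-8}-(1-\bar t)^{-8}\le C(\Psi(t)-\Psi(\bar t))+C\beta.$$

Here we used $(1-s)^{-9}\le C(1+\Psi'(s))$ on $[0,1)$, and $t-\bar t\le2\beta$. So (12) becomes

$$\mathbb E[\Psi(\rho')\mid W]\le\Psi(\bar\rho)+\frac Cn\big(\Psi(\rho)-\Psi(\bar\rho)\big)_++\frac{C\beta}n(1+\Psi(\bar\rho)).$$

For $n\ge C$, the right side increases with $\Psi(\bar\rho)$, so we may replace $\Psi(\bar\rho)$ by $\Theta$. Since $\Theta\ge(1-2\beta)\Psi(\rho)$, the middle term is then at most $2C\beta\Psi(\rho)/n$. Take expectations, use (10), and choose $\varepsilon$ and $1/n$ small compared with $\delta$. ∎

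Taking $\delta=1/52\le\nu/2$ and iterating gives $\mathbb E[\Psi(\rho_l)\mid\rho_0]\le\max(1,\Psi(\rho_0))$. Hence, for every $l$ and $\omega\in\{1,y\}$,

$$\mathbb E\big[|\omega\omega'|(1-|\rho_l|)^{-8}\big]\le CK,\qquad\mathbb E\big[|\omega\omega'|(1-|r_l|)^{-8}\big]\le CK.\tag{13}$$

### B.2 Proof of Lemma 5

Let $z=\rho+\mathrm i\sqrt{1-\rho^2}\,U$. Then $|z|\le\min(1,|\rho|+|U|)$ and $1-|z|^2=(1-\rho^2)(1-U^2)$. Every fixed moment of $\sqrt n|U|$ and of $(1-U^2)^{-1}$ is bounded for large $n$.

If $j\le n$, then $\lambda_j\le2j$ and $j^p|z|^j\le C|z|(1-|z|^2)^{-p}$. Taking expectations in (5) proves the bound.

If $j>n$, then $\lambda_j\le3j^2/n$. The density $f(s)\propto(1-s^2)^{(n-4)/2}$ of $U$ satisfies

$$|f^{(2p)}(s)|\le Cn^p(1+\sqrt n|s|)^{2p}(1-s^2)^{-2p}f(s).$$

Integrate by parts $2p$ times in (5). The boundary terms vanish for large $n$, so

$$|G_j(\rho)|\le\frac{\int|z|\,|f^{(2p)}|}{j^{2p}(1-\rho^2)^p}\le\frac{Cn^p(|\rho|+n^{-1/2})}{j^{2p}(1-\rho^2)^p}.\qquad∎$$

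### B.3 Proof of Lemma 6

Let $\Phi(h)$ be the output of block $l$ on input $h$. Let $A_{j,k}(h)$ be the degree-$k$ Hermite component of $Y_j(\Phi(h))$ as a function of $(W_l,V_l)$.

The kernel $\mathbb E\langle A_{j,k}(h),A_{j,k}(h')\rangle$ is positive semidefinite. It is continuous because $\Phi$ is almost surely continuous at each fixed $h$. It depends only on $\langle h,h'\rangle$: for orthogonal $O$, the substitution $(h,W,V)\mapsto(Oh,WO^\top,OV)$ rotates $\Phi(h)$ by $O$ and preserves Hermite degrees. By Schoenberg's theorem,

$$\mathbb E\langle A_{j,k}(h),A_{j,k}(h')\rangle=\sum_ip_l(j;k,i)\,G_i(\langle h,h'\rangle),\qquad p_l(j;k,i)\ge0.$$

Taking $h=h'$ shows that $\sum_{k,i}p_l(j;k,i)=1$. From $J_l=j$, draw $(\Delta_l,J_{l-1})=(k,i)$ with this probability. The state $0$ is absorbing because $Y_0$ is constant.

Now feed $x$ and $x'$ to two networks whose weights in block $l$ have correlation $\tau_l\in[0,1]$. Given the inner product $\rho$ before this block, the expectation of $G_j$ of the inner product after it is $\sum_{k,i}p_l(j;k,i)\tau_l^kG_i(\rho)$. Iterating with all $\tau_l=1$ proves (1). Iterating with general $\tau_l$, averaging against $\omega\omega'$, and comparing coefficients of $\prod_l\tau_l^{k_l}$ proves (2). Note that $w(i)=\|\mathbb E[\omega Y_i(x)]\|^2\in[0,1]$.

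Finally, $\mathbf P(\Delta_l\ge1\mid J_l=j)$ is the variance of $Y_j(\Phi(h))$. Write $\Phi(h)=\mathsf N(v)$. By (5) and $\|\mathsf N(v)-h\|\le2\|v-h\|$, this variance is at most

$$\mathbb E\|Y_j(\Phi(h))-Y_j(h)\|^2\le\lambda_j\mathbb E\|\Phi(h)-h\|^2\le4\lambda_j\mathbb E\|v-h\|^2\le8\beta_l\lambda_j.\tag{14}$$

The same bound holds conditionally on $W_l$. ∎

### B.4 Proof of Theorem 3

Fix a small $q_0=q_0(\delta)$. If $Q<1/q_0$, the claim follows from $\|m\|\le1$. Otherwise, split the blocks into consecutive segments whose products $q=\prod(1-\nu\beta_l)$ lie in $[q_0^2/2,q_0]$.

Within a segment, $\sum\beta_l$ is bounded in terms of $q_0$. Iterating Lemma 4 with a tolerance small enough in terms of $q_0$ therefore gives

$$\mathbb E[\Psi(\rho_{\rm out})\mid\rho_{\rm in}]\le2q^4(1+\Psi(\rho_{\rm in})).$$

We may assume $n^{-1/2}\le q$. Lemma 5 with $p=2$ and Jensen's inequality give, for $j\ge1$,

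$$\mathbb E\big[|G_j(\rho_{\rm out})|\;\big|\;\rho_{\rm in}\big]\le Cq\,\lambda_j^{-2}(1-|\rho_{\rm in}|)^{-2}.$$

Start the degree chain at $j$ at the top of the segment, and let $J$ be its state at the bottom. For $s\ge1$, take $\rho=1-1/(2s)$ and $\rho_{\rm in}=\rho^2+(1-\rho^2)U$. By (5), $\mathbb EG_i(\rho_{\rm in})=G_i(\rho)^2$ is always nonnegative, and it is at least $1/4$ when $\lambda_i\le s$. Also $1-|\rho_{\rm in}|\ge(1-|U|)/(2s)$. Lemma 6(1) now yields

$$\mathbf P(\lambda_J\le s)\le4\,\mathbb EG_j(\rho_{\rm out})\le Cq\,s^2\lambda_j^{-2}.$$

Let $b=1-\delta/2$, $\varphi(0)=0$, and $\varphi(j)=\lambda_j^{-2b}\le1$ for $j\ge1$. Integrating the tail bound,

$$\mathbf E\varphi(J)\le\int_0^\infty\min\big(1,Cq\lambda_j^{-2}v^{-1/b}\big)\,dv=\frac{(Cq)^b}{1-b}\,\varphi(j)\le q^{1-\delta}\varphi(j),$$

provided $q_0$ is small enough. The inequality also holds at the absorbing state $j=0$. Multiplying over the segments gives $\mathbf E[\varphi(J_0)\mid J_L=1]\le Q^{-1+\delta}$.

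For $\omega=y$ we have $w(0)=(\mathbb Ey)^2=0$, and Lemma 5 gives $w(j)\le CK\varphi(j)$ for $j\ge1$. Since $Y_1(h)=h$, Lemma 6(2) gives

$$\mathbb E\|m\|^2=\mathbf E[w(J_0)\mid J_L=1]\le CKQ^{-1+\delta}.\qquad∎$$

### B.5 Proof of Theorem 7

Let $F$ be $m$ or $\Sigma$. By Lemma 6(2),

$$\mathbb E\|F_k\|^2=\mathbf E\Big[w(J_0);\ \sum_l\Delta_l=k\Big].$$

For $m$, we take $\omega=y$ and $J_L=1$. For $\Sigma$, we take $\omega=1$ and a random $J_L\in\{0,2\}$, since $\rho^2=\frac1nG_0+(1-\frac1n)G_2$. Fix $s\ge1$. We bound the contributions of three events.

*Some $\lambda_{J_l}$ exceeds $s$.* Stop the chain at the first such state, say $J_l=j$. The conditional expectation of $w(J_0)$ is $\mathbb E[\omega\omega'G_j(\rho_l)]$. By Lemma 5 with $p=8$ and (13), the event contributes at most $CKs^{-8}$. No union bound over the blocks is needed.

*Some block has $\lambda_{J_l}\le s$ and $\Delta_l>s$.* The quantity $\mathbf E[w(J_0);\Delta_l>s\mid J_l=j]$ is the squared norm of the part of $\mathbb E_{x,y}[\omega Y_j(h_l)]$ with degree above $s$ in $(W_l,V_l)$. Each such component has degree above $s/2$ in $W_l$ or in $V_l$.

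For fixed earlier weights, $h_l$ depends on $W_l$ only through $W_lh_{l-1}$, and on $V_l$ only through $V_lb_l$. By (6), Cauchy–Schwarz and (14), the squared norm is at most

$$8\beta_l\lambda_j\,\mathbb E\big[|\omega\omega'|\big(|\rho_{l-1}|^{s/2}+|r_l|^{s/2}\big)\big]\le CK\beta_l\,s^{-7}.$$

Here we used $t^{s/2}\le Cs^{-8}(1-t)^{-8}$ and (13). The sum over $l$ is at most $CKDs^{-7}$.

*Many blocks have $\lambda_{J_l}\le s$ and $\Delta_l\ge1$.* By Lemma 6(3), the number $Z$ of such blocks satisfies $\mathbf Ee^Z\le e^{16Ds}$. Hence $\mathbf P(Z>17Ds)\le e^{-s}$, and $w\le1$.

Outside these three events, $\sum_l\Delta_l\le17Ds^2$. Therefore

$$\sum_{k>17Ds^2}\mathbb E\|F_k\|^2\le CKDs^{-7}.$$

Integrating this tail gives $\sum_k(1+k)^3\mathbb E\|F_k\|^2\le CKD^4$, which proves the claim for $\Sigma$. For $m$, Hölder's inequality and Theorem 3 with $\delta=1/4$ give

$$\|m\|_H^2\le(\mathbb E\|m\|^2)^{1/3}(CKD^4)^{2/3}\le CKD^4Q^{-1/4}.\qquad∎$$

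### B.6 Proof of Lemma 8

**Good sets.** Let $\mathcal N_t=\sum_i(\Lambda_t)_{ii}(\theta^i\partial_i-\partial_i^2)$, where $\theta^i$ is the $i$-th coordinate. This operator multiplies a product Hermite polynomial of degree $k$ by a number in $[0,k]$. Hence $\mathbb E\|\mathcal N_tP\|^2\le1$.

Let $H=C/\sqrt p\ge1$. By Markov's inequality and (7), there is a Borel set $\mathcal G$ with $\gamma(\mathcal G^c)\le2p$ on which:

- $P\in\mathcal D$;
- $\|\nabla P\|\le H$ and $\|\nabla^2P\|\le H$;
- $P$ and $\nabla P$ are $H$-Lipschitz.

After removing a null set, the restrictions of $P$ and $\nabla P$ are differentiable relative to $\mathcal G$, with their weak derivatives. This follows from Lipschitz extension, Rademacher's theorem and the locality of weak derivatives.

Put $\mathcal G_t=\mathcal G\cap\{\|\mathcal N_tP\|\le H\}$ for $t<T$, and $\mathcal G_T=\mathcal G$. Then $\gamma(\mathcal G_t^c)\le3p$. Let $\mathcal S_t$ be the set of $\theta_0$ with $\theta_s\in\mathcal G_s$ for all $s\le t$, and let $\mathcal S_{-1}=\mathbb R^N$. We prove two claims by induction.

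(i) On $\mathcal S_{t-1}$, the map $\theta_0\mapsto\theta_t-\theta_0$ is $\frac t{2T}$-Lipschitz.

(ii) For every Borel set $A$, $\gamma(\mathcal S_{t-1}\cap\{\theta_t\in A\})\le e^{t/T}\gamma(A)$.

Both hold at $t=0$. Assume that they hold up to some $t<T$.

**The Lipschitz bound.** By (i), the map $\theta_0\mapsto\theta_t$ is injective on $\mathcal S_t$. On its image $\mathcal I$, each $\theta_s$ with $s\le t$ is a $3$-Lipschitz function of $\vartheta=\theta_t$. So $c_t$ is a $3\zeta H\sqrt T$-Lipschitz function of $\vartheta$. The step $v(\vartheta)=\Lambda_t\nabla P^\top c_t$ has norm and Lipschitz constant at most

$$\xi:=4\zeta H^2\sqrt T\le\frac1{3T}.$$

As a function of $\theta_0$, the step is therefore $\frac1{2T}$-Lipschitz. This proves (i) at $t+1$.

**The density bound.** At almost every $\vartheta\in\mathcal I$, these Lipschitz maps have derivatives determined by their values on $\mathcal I$. For every direction $e$, the Lipschitz property of $c_t$ gives

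$$\|(\nabla c_t)e\|^2\le\zeta^2\sum_{s\le t}\|\nabla P(\theta_s)(\nabla\theta_s)e\|^2.$$

Each $\nabla\theta_s$ has operator norm at most $3$. Summing over a basis gives $\|\nabla c_t\|\le3\zeta H\sqrt T$ in Frobenius norm. By the product rule, $\|\nabla v\|\le\xi$ and

$$|\langle\vartheta,v\rangle-\operatorname{tr}\nabla v|=\big|\langle\mathcal N_tP,c_t\rangle-\operatorname{tr}(\Lambda_t\nabla P^\top\nabla c_t)\big|\le\xi.$$

For $\|X\|\le1/2$ we have $\log\det(I+X)\ge\operatorname{tr}X-\|X\|^2$. With $\phi$ the Gaussian density, it follows that

$$\det(I+\nabla v)\,\frac{\phi(\vartheta+v)}{\phi(\vartheta)}\ge e^{-\xi-\xi^2-\xi^2/2}\ge e^{-1/T}.$$

The map $\vartheta\mapsto\vartheta+v$ is injective on $\mathcal I$. The area formula therefore gives $\gamma\{\vartheta\in\mathcal I:\vartheta+v\in A\}\le e^{1/T}\gamma(A)$. Applying (ii) at time $t$ to this set proves (ii) at $t+1$.

**Conclusion.** Take $A=\mathcal G_t^c$ in (ii) and sum over $t$. This gives $\gamma(\mathcal S_T^c)\le3e(T+1)p$. On $\mathcal S_T$, all iterates lie in $\mathcal G$, so

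$$\|P(\theta_t)-P(\theta_0)\|\le H\|\theta_t-\theta_0\|\le TH^2\zeta.\qquad∎$$

### B.7 Proof of Theorem 9

Polynomials are dense in $L^2$ of the input law, and $\|x\|^2=1$. So there is a polynomial $g(x)=\sum_{j=1}^k\langle A_j,x^{\otimes j}\rangle$ with loss at most $\mathcal L^*+\epsilon/3$. Choose $Q_0$ large enough that $D\ge k$.

**The limiting kernel.** Let $\kappa_l(\rho)=(1-\beta_l)\rho+\beta_l\kappa(\rho)$ and write $\kappa_l\circ\dots\circ\kappa_1(\rho)=\sum_jq_{l,j}\rho^j$. The coefficients are nonnegative and sum to one, and $q_{L,1}=1/Q$. Keeping only the linear and quadratic terms of $\kappa_l$ gives, for $j\ge2$,

$$\frac{q_{l,j}}{q_{l,1}}\ge\frac{q_{l-1,j}}{q_{l-1,1}}+\frac{\nu\beta_l\,q_{l-1,1}}2\cdot\frac{q_{l-1,j-1}}{q_{l-1,1}}.$$

Let $l_*$ be the first index with $\beta_1+\dots+\beta_{l_*}\ge k$. For $l\le l_*$ we have $q_{l,1}\ge e^{-(k+1)/3}$. The elementary symmetric polynomials $e_i$ of $\beta_1,\dots,\beta_{l_*}$ satisfy $ie_i\ge(k-i+1)e_{i-1}$, so $e_i\ge\binom ki\ge1$ for $i\le k$. Iterating the displayed inequality gives

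$$q_{L,j}\ge c(k)\,e_{j-1}\,q_{L,1}\ge c(k)/Q\qquad\text{for }1\le j\le k.$$

In the feature space of this kernel, $g$ is therefore represented by a vector of squared norm at most $C(g)Q$. The loss is convex and $1$-smooth there. After $t$ unit steps from zero, GD has loss at most $\mathcal L^*+\epsilon/3+C(g)Q/(2t)$. For suitable $C_*$, this is at most $\mathcal L^*+2\epsilon/3$ at $t=\lceil C_*Q\rceil$.

**Finite width.** Appendix B.1 gives $\mathbb E(r_l-\kappa(\rho_{l-1}))^2\le C/n$, conditionally on $\rho_{l-1}$. Given also $r_l$, the Gram matrix of the two unnormalized outputs has mean $\begin{pmatrix}1&\bar\rho\\\bar\rho&1\end{pmatrix}$, and its entries have variance at most $C\beta_l/n$. The cosine is bounded, and it is uniformly smooth near this mean. Hence $\xi_l=\rho_l-\kappa_l(\rho_{l-1})$ has conditional mean at most $C\beta_l/\sqrt n$ in absolute value, and conditional second moment at most $C\beta_l/n$.

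By (4), $\kappa_l$ is $(1+\beta_l/2)$-Lipschitz. The mean squared difference $E_l$ between $\rho_l$ and $\kappa_l\circ\dots\circ\kappa_1(\rho_0)$ therefore satisfies

$$E_l\le(1+C\beta_l)E_{l-1}+C\beta_l/n,\qquad\text{so}\qquad E_L\le Ce^{CD}/n.$$

For either kernel, the residual after $t$ steps is $(I-\mathcal K)^ty$, where $0\preceq\mathcal K\preceq I$ is its integral operator on $L^2$ of the law of $(x,y)$. The two losses differ by at most $t$ times the Hilbert–Schmidt distance between the operators. The expected difference is thus at most $Cte^{CD}/\sqrt n$. Since $D\le26\log Q$, Markov's inequality finishes the proof for $n\ge Q^C$ and large $Q_0$. ∎

### B.8 Proof of Theorem 1

**GD in the form of Lemma 8.** Consider the linear head, and let $\varepsilon\in\{Q^{-1/8},1\}$. By Theorem 7, $P=(m/\varepsilon,\Sigma)/A$ has $\|P\|_H\le1$ for $A=C\sqrt KD^2$. Let $\mathcal D$ be the set of values of $P$ with $\|m\|\le\varepsilon A/\sqrt p$ and $0\preceq\Sigma\preceq I$. Then $\gamma(P\notin\mathcal D)\le p$.

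The head follows

$$a_{t+1}=(I-\eta_{a,t}\Sigma(\theta_t))a_t+\eta_{a,t}m(\theta_t),$$

and the matrix here has operator norm at most one. On histories in $\mathcal D$, it follows that $a_t$ is bounded by $R=2T\varepsilon A/\sqrt p$ and is $4AR\sqrt T$-Lipschitz. By (2), the hidden update has the form in Lemma 8, with

$$c_t=\eta_wA\big(\varepsilon a_t,\,-\tfrac12a_ta_t^\top\big),\qquad\zeta=8\eta_wA^2R^2\sqrt T=32\,\eta_w\varepsilon^2A^4T^{5/2}/p.\tag{15}$$

**Part (a), linear head.** Take $T=\lfloor Q^{1/300}\rfloor$, $p=T^{-3}$ and $\varepsilon=Q^{-1/8}\le T^{-37}$. When $Q\ge(2K)^C$, the number $T$ is large and $A\le T$. By (15), $\zeta\le32\varepsilon^2T^{11}\le cp/T^2$. With probability at least $1-1/T$, Lemma 8 keeps $P(\theta_t)$ in $\mathcal D$ for all $t\le T$. On this event,

$$\mathcal L_t\ge\tfrac12-\|a_t\|\,\|m(\theta_t)\|\ge\tfrac12-2\varepsilon^2T^6\ge\tfrac12-\tfrac1T.$$

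**Part (a), normalized head.** Let $F=u^\top m$, $S=u^\top\Sigma u$ and $g=F/\sqrt S$, so that $\mathcal L=\frac12+\frac12a^2-ag$. Since $S=1+\langle uu^\top-I,\Sigma\rangle$, we have

$$\|F\|_H^2\le4\|m\|_H^2,\qquad\|S\|_H^2\le1+18\|\Sigma\|_H^2.$$

Keep $T,p,\varepsilon$ as above, enlarge the constant in $A$, and take $P=(F/\varepsilon,S)/A$.

If $S<s$, then $(u^\top h_L(x))^2<2s$ for at least half of the inputs. For fixed $x$, the variable $u^\top h_L(x)$ is standard Gaussian. Markov's inequality thus gives $\mathbb P(S<s)\le3\sqrt s$. We may therefore take

$$\mathcal D=\big\{|F|\le\varepsilon A\sqrt{2/p},\ S\ge p^2/36\big\}.$$

On this convex set, $g$ is bounded by $C\varepsilon T^6$ and is $C\varepsilon T^{13}$-Lipschitz in $P$. The recursion $a_{t+1}=(1-\eta_{a,t})a_t+\eta_{a,t}g(\theta_t)$ then shows that $a_t$ is bounded by $2$ and is $1$-Lipschitz in the history. The hidden update has

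$$c_t=\eta_wAa_t\big(\varepsilon S^{-1/2},\,-\tfrac12FS^{-3/2}\big).$$

Its norm and Lipschitz constant are at most $C\varepsilon T^{21}\le cp/T^2$. Lemma 8 applies, and on its event $\mathcal L_t\ge\frac12-\frac12g(\theta_t)^2\ge\frac12-\frac1T$.

**Part (b).** Use (15) with $\varepsilon=1$, $T=\lceil Q^2\rceil$ and $p=T^{-2}$. For large $Q_0$ we have $A\le T$, so $\zeta\le32\eta_wT^{17/2}\le cp/T^2$. By Lemma 8, with probability at least $1-C/T$, both $m$ and $\Sigma$ stay within $\iota=C\eta_wT^{25/2}$ of their initial values up to time $T$.

Compare this run with the run from the same initialization that has $\eta_w=0$. Since $\|m\|\le1$, both heads have norm at most $T$. They differ by at most $T(T+1)\iota$, so the two losses differ by at most $CT^3\iota\le1/Q$.

In the run with $\eta_w=0$, we have $\|a_t\|\le t\|m(\theta_0)\|$, and hence $\mathcal L_t\ge\frac12-t\|m(\theta_0)\|^2$. Theorem 3, applied with $\delta/2$, gives

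$$Q^{1-\delta}\,\mathbb E\|m(\theta_0)\|^2\le C(\delta)KQ^{-\delta/2}.$$

Stage I follows from Markov's inequality once $Q_0$ is large. Stage II follows from Theorem 9 with $\epsilon/2$, because $\lceil C_*Q\rceil\le T$ for large $Q_0$. ∎
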